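# Bandits over Separate Optimizers Are Near-Optimal for Categorical and Category-Specific Continuous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Functions of a categorical input and category-specific continuous inputs are often optimized on two levels: each category has its own optimizer, and a bandit rule divides the evaluations among them. We determine how much this design loses against an unrestricted joint search, for arbitrary independent priors and any number of categories. When the score of each evaluation is observed, optimizers that never exchange data match the best-score distribution of any joint policy, to arbitrary accuracy, with four times its expected number of evaluations. The factor cannot be reduced below $e$. When scores are hidden by noise, or the budget is hard, accuracy $\epsilon$ costs a factor $O(\log^2(1/\epsilon))$ for any number of categories. For a fixed number of categories the optimal factor is $\Theta(\log(1/\epsilon))$. For cumulative regret, in contrast, the two-level design can be polynomially worse.

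## 1 Introduction

In automated machine learning one must choose a model and also tune its hyper-parameters. The model is a categorical input, and each of its $C$ values comes with a different search space. One approach searches the union of these spaces jointly (Thornton et al. 2013). Another treats the categories as the arms of a multi-armed bandit (MAB) and runs Bayesian optimization (BO) inside each arm.

Nguyen et al. (2019) developed the second view with one Gaussian process (GP) per category and Thompson sampling. Their Bayesian regret bound is $O(\sqrt{CT^{1+\alpha}\log T})$, where $T^\alpha$ bounds the information gain. This is $\sqrt C$ times the bound for an oracle that knows the best category. Later methods put a bandit rule on top of entirely separate optimizers (Li et al. 2020; Balef, Vernade, and Eggensperger 2025).

Comparison with an oracle leaves open whether splitting the problem is a good idea at all. Even if the categories are independent, what is found in one changes the best way to search another. A strong rival calls for long shots, while a weak rival calls for reliable improvements. A joint policy can react to this and a separate optimizer cannot.

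We bound the value of this ability without any assumption on smoothness, dimension or the form of the priors. The main idea is that an optimizer can guess its rival's score. It tries a short descending sequence of random guesses, and the gains from the extra attempts fully compensate for guessing wrongly.

Write $L=\log(1/\epsilon)$ for the accuracy parameter. We prove three results.

- **Observed scores.** A factor of 4 in expected evaluations suffices, and a factor of $e$ is necessary. Given a price per evaluation, each optimizer can be designed knowing nothing about the other categories.
- **Hidden scores or hard budgets.** A factor $O(L\min(C,L))$ suffices to match any joint policy with a hard budget, even with round-robin scheduling. A factor $\Omega(L)$ is necessary for every scheduler.
- **Cumulative regret.** A joint policy can have regret $O(\log T)$ while every two-level policy has regret $\Omega(T^{1/4})$.

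## 2 Related Background

### 2.1 Index Policies

If there is only one way to advance each arm, an index rule is optimal (Gittins 1979; Weitzman 1979; Dumitriu, Tetali, and Winkler 2003). An arm with internal choices, such as where to evaluate next, is called a *superprocess*. Whittle (1980) showed that an index rule remains optimal if each arm has one internal policy that is best against every outside option. This condition typically fails in BO. His construction still gives an upper bound on the optimal value (Brown and Smith 2013; Chawla et al. 2024).

Our Lemmas 1 and 4 adapt these known results to the present model. The proof of Lemma 4 follows the capped-value argument of Kleinberg, Waggoner, and Weyl (2016).

### 2.2 Committing Policies

The closest work studies policies that fix all internal choices in advance. Scully and Doval (2024) and Chawla et al. (2024) give local conditions under which such policies are approximately optimal, and verify them for several variants of Pandora's box. For general superprocesses, Chawla, Christou, and Dang (2025) show that they retain a fraction $1-1/e$ of the optimal net value. Guha and Munagala (2008) obtain constant fractions of the optimal value under a budget.

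Such guarantees allow a constant fraction of the objective to be lost, so they do not imply even vanishing simple regret. We keep the whole objective and pay in evaluations. This is possible because a category can be searched again from scratch, which a general superprocess does not allow.

Budget augmentation has been studied for arms that a single probe reveals (Goel, Guha, and Munagala 2010; Wang, Gupta, and Williams 2022). Those arms have no internal choices. Geometric guessing is familiar from online bidding (Chrobak et al. 2008), whose lower bound we use.

## 3 The Proposed Method

### 3.1 Problem Definition

There are $C\ge2$ categories. Category $c$ has a search space $\mathcal X_c$ and a random parameter $\theta_c$ with a known prior. Evaluating $x\in\mathcal X_c$ produces an *observation* $y$ and a *score* $s\in[0,1]$. The pair $(y,s)$ is drawn afresh from a known distribution depending on $(c,\theta_c,x)$. Only $y$ is seen. All spaces are standard Borel.

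A *joint policy* $\pi$ chooses each evaluation, or stops, using all past observations and a random seed. Let $N^\pi$ be its number of evaluations and $M^\pi$ its best score, with $M^\pi=0$ if $N^\pi=0$. A policy $\sigma$ **$\epsilon$-matches** $\pi$ if
$$
\mathbb P(M^\sigma\le v)\le \mathbb P(M^\pi\le v)+\epsilon\qquad\text{for all }v. \tag{1}
$$
This implies $\mathbb EM^\sigma\ge\mathbb EM^\pi-\epsilon$. Condition (1) is unchanged by an increasing rescaling of scores, so real-valued scores are covered too.

In the model of Nguyen et al. (2019), $\theta_c=f_c$ is a GP and $y$ is $f_c(x)$ plus noise. Taking $s=f_c(x)$ gives their Bayesian simple regret, $\mathbb E[\max f-M]$. If $\sigma$ makes at least one evaluation and satisfies (1), its simple regret exceeds that of $\pi$ by at most $\int_{\mathbb R}\min\{\epsilon,\mathbb P(\|f\|_\infty\ge|v|)\}\,dv$. Taking $s=y$ gives the best observed validation score, as in Balef, Vernade, and Eggensperger (2025).

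A policy is **decoupled** if it consists of the following two parts.

- One *optimizer* per category chooses that category's next point, using only its own past observations and a seed.
- A *scheduler* chooses which category to evaluate next, or stops. It may use all observations and seeds.

Seeds are drawn beforehand, independently of the parameters, and may be shared.

A *run* is an execution of a one-category policy with fresh randomness, ignoring earlier data. Different runs are independent given the parameters.

### 3.2 Observed-Score Setting

Fix a price $\lambda>0$ per evaluation and a cap $n\le\infty$. The value of category $c$ against a known rival score $z$ is
$$
\Psi_c(z)=\sup\ \mathbb E[\max(M,z)-\lambda N]. \tag{2}
$$
The supremum is over policies that use only category $c$ and have $N$ bounded and at most $n$. In this subsection $n=\infty$.

**The optimizer.** Let $z(u)$, $u\in(0,1]$, be the quantile function of a guessed distribution for the rival score. Let $\pi_u$ be nearly optimal in (2) at $z(u)$. For an integer $m\ge1$ put
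$$
I_k=(2^{-k-1},2^{-k}]\quad(0\le k<m),\qquad I_m=(0,2^{-m}].
$$
The **ladder** draws independent points $U_k$, uniform in $I_k$, and executes runs of $\pi_{U_0},\dots,\pi_{U_m}$ in this order. Lemma 3 shows that one random choice among ladders works against all rivals.

**The scheduler.** Consider an optimizer made of $r$ runs of bounded length. Let $S_k$ and $N_k$ be the best score and the number of evaluations in its first $k$ runs. Let $\mathcal F_k$ contain its seed and the observations of those runs. Backward induction gives
$$
V_k(z)=\max_{k\le\tau\le r}\mathbb E\big[\max(S_\tau,z)-\tfrac\lambda4(N_\tau-N_k)\,\big|\,\mathcal F_k\big],\qquad
\Gamma_k=\min\{z:V_k(z)=z\},
$$
where $\tau$ ranges over stopping times. The *index* $\Gamma_k$ lies in $[S_k,1]$. We write $\tilde\Psi(z)=\mathbb EV_0(z)$.

> **Algorithm 1.** Give each category the optimizer of Lemma 3, with independent seeds. Repeat:
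> 1. Select the category with the largest current index, breaking ties by the smallest label.
> 2. If its index equals its best score, stop. Otherwise execute its next run.

### 3.3 Hidden-Score Setting

With hidden scores the scheduler cannot tell whether a good point has been found, so we use a fixed schedule. In a **round**, each category in turn executes a one-category policy with independent private randomness. This policy may make no evaluations.

The method performs $O(\log(1/\epsilon))$ rounds aimed at successively lower scores, and stops when the budget runs out. Each round is designed for the prior conditioned on the failure of earlier rounds. Failure is a product event, so the categories remain independent under this conditioning. It never has to be observed.

### 3.4 Performance Analysis

**Assumption 1.** The parameters $\theta_1,\dots,\theta_C$ are independent.

**Assumption 2.** The score of an evaluation is a function of its observation.

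Assumption 1 holds throughout. Assumption 2 is used only where stated. It covers noise-free BO and the best-observed-value criterion.

#### Observed-Score Setting

The function $\Psi_c$ is convex, constant for $z\le0$, and equal to $z$ for $z\ge1$. Its right derivative is therefore the distribution function of a variable $\kappa_c\in[0,1]$, and $\Psi_c(z)=\mathbb E\max(\kappa_c,z)$. Take the $\kappa_c$ independent and set $K=\max_c\kappa_c$.

The following lemmas are proved in the supplementary material.

**Lemma 1 (Upper bound for joint policies).** *If $N^\pi\le n$ and $\mathbb EN^\pi<\infty$, then for every $a\in[0,1]$,*
$$\mathbb E[\max(M^\pi,a)-\lambda N^\pi]\le\mathbb E\max(K,a).$$

The next lemma is the key step. It shows that guessing the rival costs evaluations but no value.

**Lemma 2 (Ladder inequality).** *Let $z:(0,1]\to[0,1]$ be nondecreasing and constant on $I_m$. Let $u\mapsto\pi_u$ be a measurable assignment of finitely many policies of bounded length for one category. For $u\in I_k$, let $M_u$ and $N_u$ be the best score and the number of evaluations in runs $0,\dots,\min(k+1,m)$ of the ladder. Then*
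$$
\int_0^1\mathbb E\max(M_u,z(u))\,du\ge\int_0^1\mathbb E\max(M^{\pi_u},z(u))\,du,
$$
$$
\int_0^1\mathbb EN_u\,du\le4\int_0^1\mathbb EN^{\pi_u}\,du .
$$
*If $m=1$, every $u$ uses both runs, and 4 can be replaced by 2.*

**Lemma 3 (One optimizer for all rivals).** *For every category and all $\lambda,\eta>0$, there is an optimizer made of finitely many bounded runs with $\tilde\Psi_c(z)\ge\Psi_c(z)-\eta$ for all $z\in[0,1]$. It depends only on $\lambda$, $\eta$ and the model of that category.*

**Lemma 4 (Value of the index rule).** *Under Assumption 2, there are independent $\gamma_c\in[0,1]$ with $\mathbb E\max(\gamma_c,z)=\tilde\Psi_c(z)$, and Algorithm 1 satisfies $\mathbb E[M-\frac\lambda4N]\ge\mathbb E\max_c\gamma_c$.*

**Theorem 5 (Decoupling with observed scores).** *Let Assumptions 1 and 2 hold.*

*(a) Algorithm 1, denoted $\sigma$, satisfies, for every joint policy $\pi$,*
$$
\mathbb E\big[M^\sigma-\tfrac\lambda4N^\sigma\big]\ \ge\ \mathbb EK-C\eta\ \ge\ \mathbb E[M^\pi-\lambda N^\pi]-C\eta .
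$$

*(b) Let $T,\epsilon>0$. Every joint policy with $\mathbb EN^\pi\le T$ is $\epsilon$-matched by a decoupled policy with $\mathbb EN^\sigma\le4T$.*

*Proof.* By Lemmas 3 and 4, $\mathbb E\max(\gamma_c,z)\ge\mathbb E\max(\kappa_c,z)-\eta$ for all $z\in[0,1]$. The same holds for an independent random $z$. Replacing $\kappa_c$ by $\gamma_c$ one category at a time gives $\mathbb E\max_c\gamma_c\ge\mathbb EK-C\eta$. Lemmas 4 and 1 now give (a). Part (b) follows by duality, as shown in Section A.5. ∎

**The optimal value.** The quantity $W(\lambda)=\mathbb EK=\int_0^1\big(1-\prod_c\Psi_c'(z)\big)\,dz$ involves only one-category problems. Applying (a) at prices $4\lambda$ and $\lambda$ shows that it determines the joint optimum up to a factor of 4 in price:
$$
W(4\lambda)\le\sup_\pi\mathbb E[M^\pi-\lambda N^\pi]\le W(\lambda).
$$

#### Hidden-Score Setting

We now drop Assumption 2. Let $T$ be a positive integer.

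**Lemma 6 (One round matches the upper half).** *Let $N^\pi\le T$ and $\eta>0$. There is a round with at most $4T$ evaluations per category, and at most $4T+\eta$ expected evaluations in total, whose best score $M$ satisfies*
$$
\int_0^1\mathbb P(M\le v)\,dv\le\int_0^1\max\{\mathbb P(M^\pi\le v),\tfrac12\}\,dv+\eta .
$$

**Theorem 7 (Decoupling with arbitrary noise).** *Let $\epsilon\in(0,1)$ and $L=\lceil\log_2(3/\epsilon)\rceil$. Every joint policy with $N^\pi\le T$ is $\epsilon$-matched by a decoupled round-robin policy that always satisfies*
$$N^\sigma\le 8TL\min(C,L+3).$$

*Proof.* See Sections A.6 and A.7. ∎

#### Lower Bounds

**Theorem 8 (Necessary overhead).** *The following hold already for $C=2$.*

*(a) The constant 4 in Theorem 5(b) cannot be replaced by a constant smaller than $e$.*

*(b) For all $n\ge1$ and $T\ge2$, there are a noise-free instance and a joint policy with $N^\pi\le T$ such that every decoupled policy with $N^\sigma\le n(T-1)/8$ has $\mathbb EM^\sigma\le\mathbb EM^\pi-2^{-n-2}$.*

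*(c) For all $n\ge1$ and $T\ge3$, there are an instance with hidden scores and a joint policy with $N^\pi\le T$ such that every decoupled policy with $\mathbb EN^\sigma\le n(T-2)/256$ has $\mathbb EM^\sigma\le\mathbb EM^\pi-2^{-n-2}/n$.*

*Proof.* See Section A.8. ∎

Thus a constant overhead requires both observed scores and an expected budget. For fixed $C$, the order in Theorem 7 is optimal.

**Theorem 9 (Cumulative regret).** *For every even $T\ge256$, there is an instance with two independent categories, values in $[-2,1]$ and standard Gaussian noise with the following property. Some joint policy has Bayesian cumulative regret $O(\log T)$ over $T$ steps, while every decoupled policy has regret $\Omega(T^{1/4})$.*

*Proof.* See Section A.9. ∎

## 4 Discussion

Nguyen et al. (2019) raise the possibility of modelling correlations between categories. Our results identify correlation as the only source of a large advantage for joint search in finding a good point. That advantage can be unbounded. If one observation in category 2 locates the only good point among $n$ in category 1, a joint policy needs two evaluations and a decoupled policy needs order $n$. Their Bandit-BO algorithm is itself a joint policy in our sense, because the point it evaluates is conditioned on beating the other categories' samples.

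The results have limits. They assume known priors and reduce the problem to one-category problems, which may themselves be computationally hard. In Theorems 5(b) and 7 the optimizers exchange no data, but they are designed using all the priors and the target score distribution. With hidden scores we measure the best evaluated point, and do not treat the further task of identifying it. Finally, two gaps remain: between $e$ and 4, and between $\log(1/\epsilon)$ and $\log^2(1/\epsilon)$ when $C$ is unbounded.

## 5 Conclusion

For independent categories, a bandit rule over separate optimizers can do essentially everything that joint search can. It needs at most four times as many evaluations in expectation when scores are observed, and a polylogarithmic factor in the accuracy otherwise. These bounds hold for all priors and any number of categories. They concern finding a good point and do not extend to cumulative regret.

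# Supplementary Material

## A Theoretical Analysis

We use two elementary facts.

**Fact A (Minimax).** *Let $\mathcal V\subset\mathbb R^d$ be convex and bounded above in each coordinate. Suppose $\sup_{w\in\mathcal V}\langle\mu,w\rangle\ge0$ for every probability vector $\mu$ with positive entries. Then for every $\eta>0$ some $w\in\mathcal V$ has all coordinates at least $-\eta$.*

The upper bound extends the hypothesis to all probability vectors. If the conclusion failed, a hyperplane separating $\mathcal V$ from $[-\eta,\infty)^d$ would contradict it.

**Fact B (Finitely many thresholds).** *Given $\pi$ and an integer $q\ge1$, there are finitely many $v_i\in(0,1]$ with the following property. If $\mathbb P(M^\sigma\ge v_i)\ge\mathbb P(M^\pi\ge v_i)-\delta$ for all $i$, then $\sigma$ $(\delta+1/q)$-matches $\pi$.*

Let $F$ be the distribution function of $M^\pi$. Take the nonzero numbers among $v_i=\min\{v:F(v)\ge i/q\}$, $1\le i\le q$. Given $v\ge0$ with $F(v)<1$, choose the least $i$ with $i/q>F(v)$. Then $v<v_i$, and
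$$\mathbb P(M^\sigma\le v)\le\mathbb P(M^\pi<v_i)+\delta\le i/q+\delta\le F(v)+1/q+\delta.$$

We also note that if $g:[0,1]\to[0,1]$ is nondecreasing with $g(0)=0$, then $g(s)$ is again a score, with best value $g(M)$. This change preserves Assumption 2.

### A.1 Proof of Lemma 1 (Upper Bound for Joint Policies)

First let $n<\infty$. For a history $h$ of category $c$, define $\Psi_c(h,z)$ as in (2), conditionally on $h$. Here $M$ includes past scores, $N$ counts only future evaluations, and the total length is at most $n$. As before, $\Psi_c(h,z)=\mathbb E\max(\kappa_c(h),z)$ for some $\kappa_c(h)\in[0,1]$.

Finite-horizon value functions with bounded Borel rewards are universally measurable and satisfy Bellman's equation (Bertsekas and Shreve 1978, Chapter 8). So if $h'$ extends $h$ by one evaluation at $x$,
$$
\Psi_c(h,z)\ge\mathbb E[\Psi_c(h',z)\mid h,x]-\lambda,\qquad
\Psi_c(h,z)\ge\mathbb E[\max(M_c,z)\mid h], \tag{3}
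$$
where $M_c$ is the best score so far in category $c$.

Let $h_1,\dots,h_C$ be the histories after $t$ steps of $\pi$. Given these and the seed, the pairs consisting of $\theta_c$ and the past scores of $c$ are independent across $c$. The law of each pair depends only on $h_c$. Put
$$\Phi_t=\mathbb E\max\big(a,\kappa_1(h_1),\dots,\kappa_C(h_C)\big),$$
where the expectation is over independent draws of the $\kappa_c(h_c)$.

Suppose $\pi$ evaluates category $c$ next. Integrate the first inequality in (3) over the law of $z=\max(a,\max_{c'\ne c}\kappa_{c'}(h_{c'}))$. This shows that $\Phi_t-\lambda t$, stopped at $N^\pi$, is a supermartingale.

The second inequality in (3), applied one category at a time, shows that $\Phi_{N^\pi}$ is at least the conditional expectation of $\max(M^\pi,a)$. Since $\Phi_0=\mathbb E\max(K,a)$, optional stopping proves the claim.

For $n=\infty$, apply the finite case to $\pi$ truncated after $n'$ steps. Removing the cap increases each $\Psi_c$, and hence increases $\mathbb E\max(K,a)$. Now let $n'\to\infty$. ∎

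### A.2 Proof of Lemma 2 (Ladder Inequality)

*Evaluations.* Run $k$ has expected length $|I_k|^{-1}\int_{I_k}\mathbb EN^{\pi_u}du$. It is counted in $N_u$ only if $u\le\min(1,2^{1-k})$. Since $|I_k|\ge2^{-k-1}$, the factor is at most 4. For $m=1$ both intervals have length $1/2$, and the factor is 2.

*Value.* Condition on the category's parameter, so that the runs are independent. Fix a level $v\in[0,1)$ and let $\phi(u)=\mathbb P(M^{\pi_u}\le v)$.

If $z(u)>v$, both maxima exceed $v$. The set $\{u:z(u)\le v\}$ is either empty or an interval with endpoints $0$ and $b\ge2^{-m}$. It therefore suffices to show
$$
\int_0^b\mathbb P(M_u\le v)\,du\le\int_0^b\phi(u)\,du, \tag{4}
$$
and then to integrate over $v$ and the parameter.

Choose $j<m$ with $2^{-j-1}\le b\le2^{-j}$, and measure lengths in units of $|I_j|$. Let $\alpha$ be the length of $I_j\cap(0,b]$, and let $s$ be the integral of $1-\phi$ over this set. Then $0\le s\le\alpha\le1$, and run $j$ fails to exceed $v$ with probability at most $1-s$.

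Let $\phi_k$ be the average of $\phi$ on $I_k$. Put $p_k=\phi_{j+1}\cdots\phi_{\min(k,m)}$ for $k>j$, and
$$
p=p_{j+1},\qquad R=\sum_{i\ge1}2^{-i}p_{j+i+1}\in[0,p].
$$
A point $u\in I_k$ uses all runs up to $\min(k+1,m)$. The left side of (4) is therefore at most $(1-s)(\alpha p+R)$. Since $\phi_k\ge p_k$ for $j<k\le m$, the right side is at least
$$
\alpha-s+\sum_{i\ge1}2^{-i}p_{j+i}=\alpha-s+\frac{p+R}{2}.
$$
The second bound minus the first equals
$$
(\alpha-s)\big(1-(1-s)p\big)+\Big[\frac{p+R}2-(1-s)(sp+R)\Big].
$$
The first term is nonnegative. The bracket is affine in $R$. It equals $p(\frac12-s(1-s))\ge0$ at $R=0$ and $s^2p\ge0$ at $R=p$. This proves (4). ∎

### A.3 Proof of Lemma 3 (One Optimizer for All Rivals)

Take a finite grid in $[0,1]$ with mesh at most $\eta/3$, including both endpoints. At each grid point choose an $\eta/3$-optimal policy in (2).

Let $G$ be a distribution on the grid. Its quantile function $z(u)$ is constant on $I_m$ for large $m$. Form the corresponding ladder. For $u\in I_k$, stopping after run $\min(k+1,m)$ is an admissible rule against the rival $z(u)$. Lemma 2 gives
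$$
\int\tilde\Psi_c\,dG\ge\int_0^1\mathbb E\big[\max(M_u,z(u))-\tfrac\lambda4N_u\big]du\ge\int\Psi_c\,dG-\eta/3 .
$$

Choosing among finitely many ladders by the seed averages their functions $\tilde\Psi_c$, because the seed belongs to $\mathcal F_0$. We pad shorter ladders with empty runs. By Fact A, some mixture has $\tilde\Psi_c\ge\Psi_c-2\eta/3$ at every grid point. Both functions are nondecreasing and 1-Lipschitz, so $\tilde\Psi_c\ge\Psi_c-\eta$ on $[0,1]$. ∎

### A.4 Proof of Lemma 4 (Value of the Index Rule)

Consider one category. The function $V_k(z)-z$ is continuous, nonnegative and nonincreasing. Also $V_k(z)=V_k(\max(S_k,z))$, because best scores never decrease. So stopping at $k$ is optimal exactly when $\max(S_k,z)\ge\Gamma_k$.

Define $\zeta=\min\{k:\Gamma_k=S_k\}\le r$ and $\gamma=\min_{k\le\zeta}\Gamma_k$. An optimal stopping time against $z$ is
$$\tau(z)=\zeta\wedge\min\{k:\Gamma_k\le z\}.$$
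If $\gamma>z$, it stops at $\zeta$ with $S_\zeta=\Gamma_\zeta>z$. Otherwise it stops with a best score of at most $z$. Hence
$$
\tilde\Psi(z)=\mathbb E\big[S_\zeta\mathbf 1\{\gamma>z\}-\tfrac\lambda4N_{\tau(z)}\big]+z\,\mathbb P(\gamma\le z).
$$

Using $\tau(z)$ against another rival $z'$ gives $\tilde\Psi(z')\ge\tilde\Psi(z)+(z'-z)\mathbb P(\gamma\le z)$. So $\mathbb P(\gamma\le z)$ is a subgradient of $\tilde\Psi$ at every $z$. Since $\tilde\Psi(1)=1$, it follows that $\tilde\Psi(z)=\mathbb E\max(\gamma,z)$. Therefore, for every real $z$,
$$
\mathbb E\big[S_\zeta\mathbf 1\{\gamma>z\}-\tfrac\lambda4N_{\tau(z)}\big]=\mathbb E\big[\gamma\mathbf 1\{\gamma>z\}\big]. \tag{5}
$$
Taking left limits gives the same identity with $\gamma\ge z$ and $\tau(z-)$.

Now run Algorithm 1, making all comparisons with its tie-breaking rule. Let $w$ be the category with the largest $\gamma_w$. Its current index never falls below $\gamma_w$. Any other category $c$ is never selected once its index ranks below $\gamma_w$, and this happens by step $\zeta_c$. So the algorithm ends by selecting $w$ at step $\zeta_w$.

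At some time $w$ is selected with index exactly $\gamma_w$. By then every other category has reached its first index ranking below $\gamma_w$.

Consequently each category $c$ stops at $\tau_c(Z_c)$, where $Z_c=\max_{c'\ne c}\gamma_{c'}$, or at $\tau_c(Z_c-)$ if it would win a tie. Both $Z_c$ and the outcome of a tie are independent of category $c$. Apply (5) conditionally on the other categories and sum over $c$. This gives $\mathbb E[S_{w,\zeta_w}-\frac\lambda4N]=\mathbb E\max_c\gamma_c$, and $M\ge S_{w,\zeta_w}$. ∎

### A.5 Proof of Theorem 5(b)

Take the thresholds $v_i$ of Fact B with $q\ge2/\epsilon$. To each decoupled $\sigma$ with $\mathbb EN^\sigma<\infty$ assign the vector with coordinates
$$
w_0=4T-\mathbb EN^\sigma,\qquad w_i=\mathbb P(M^\sigma\ge v_i)-\mathbb P(M^\pi\ge v_i).
$$
These vectors are bounded above. They form a convex set, because a shared seed can choose among decoupled policies.

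For a positive probability vector $\mu$, apply part (a) with $\lambda=4\mu_0$ and the score $\sum_{i\ge1}\mu_i\mathbf 1\{s\ge v_i\}$. Letting $\eta\to0$ gives $\sup_\sigma\langle\mu,w\rangle\ge0$.

By Fact A, for any $\delta>0$ some $\sigma$ has all coordinates at least $-\delta$. Let it stop immediately with probability $\delta/(4T+\delta)$. Then $\mathbb EN^\sigma\le4T$, and for small $\delta$ Fact B shows that it $\epsilon$-matches $\pi$. ∎

### A.6 Proof of Lemma 6 (One Round Matches the Upper Half)

For a variable $X\in[0,1]$, define
$$
J(X)=\int_0^1\min\{\mathbb P(X>v),\tfrac12\}\,dv=\min_{a\in[0,1]}\big\{\mathbb E\max(X,a)-a/2\big\}.
$$
This is the variational formula of Rockafellar and Uryasev (2000). The minimum is attained at $\operatorname{med}X=\min\{a:\mathbb P(X\le a)\ge\frac12\}$. We need a round with $\mathbb EM\ge J(M^\pi)-\eta$.

Fix $\lambda>0$ and take the cap $n=T$ in (2). Lemma 1 gives $J(K)\ge J(M^\pi)-\lambda T$.

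*Step 1: replacing one category.* Let $Z\in[0,1]$ be independent of category $c$ and of $\kappa_c$, and let $\delta>0$. We claim that some policy for category $c$, with $N_c\le2T$, satisfies
$$
J(\max(M_c,Z))-\tfrac\lambda2\mathbb EN_c\ge J(\max(\kappa_c,Z))-\delta. \tag{6}
$$
For such a policy $\sigma$ and $a\in[\operatorname{med}Z,1]$, put
$$H(\sigma,a)=\mathbb E\max(M_c,Z,a)-a/2-\tfrac\lambda2\mathbb EN_c.$$

The quantile function $z(u)$ of $\max(Z,a)$ is constant on $(0,\frac12]$. Apply Lemma 2 with $m=1$ and policies $\pi_u$ that are $\delta/2$-optimal at $z(u)$. Finitely many policies suffice, by Lipschitz continuity. We obtain a policy $\sigma_a$ with
$$
H(\sigma_a,a)\ge\mathbb E\max(\kappa_c,Z,a)-a/2-\delta/2\ge J(\max(\kappa_c,Z))-\delta/2 .
$$

The function $H$ is convex in $a$. So for any distribution on a grid of values of $a$, with mean $\bar a$, the average of $H(\sigma_{\bar a},\cdot)$ obeys the same lower bound. Moreover, $H$ is 1-Lipschitz in $a$ and affine under private mixing of policies. Fact A on a fine grid gives a single policy with
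$$H(\sigma,a)\ge J(\max(\kappa_c,Z))-\delta\qquad\text{for all }a\in[\operatorname{med}Z,1].$$
This range contains $\operatorname{med}\max(M_c,Z)$, which proves (6).

*Step 2: replacing all categories.* Apply (6) for $c=1,\dots,C$, with $Z=\max(M_1,\dots,M_{c-1},\kappa_{c+1},\dots,\kappa_C)$. The inequalities telescope. Since $\mathbb EM\ge J(M)$ and $\delta$ is arbitrary,
$$
\sup\Big\{\mathbb EM-J(M^\pi)+\tfrac\lambda2(2T-\mathbb EN)\Big\}\ge0\qquad\text{for every }\lambda>0,
$$
where the supremum is over rounds with at most $2T$ evaluations per category.

*Step 3: meeting the budget.* By Fact A, some finite convex combination of the points $(\mathbb EM-J(M^\pi),\,2T-\mathbb EN)$ has both coordinates at least $-\eta/2$. Increase its first coordinate until it reaches an edge of the polygon spanned by the points used. This gives two rounds $A,B$ and $p\in[0,1]$ with $\mathbb EN^A\le\mathbb EN^B$ and
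$$
(1-p)\mathbb EM^A+p\,\mathbb EM^B\ge J(M^\pi)-\eta,\qquad(1-p)\mathbb EN^A+p\,\mathbb EN^B\le2T+\eta/2 .
$$

Let each category execute its part of $A$ and then, independently with probability $p$, its part of $B$. This is a round with at most $4T$ evaluations per category. Its expected length is $\mathbb EN^A+p\,\mathbb EN^B\le4T+\eta$.

Couple it with full executions of $A$ and $B$. The category that attains $M^B$ executes its part of $B$ with probability $p$. Hence
$$\mathbb EM\ge(1-p)\mathbb EM^A+p\,\mathbb E\max(M^A,M^B)\ge J(M^\pi)-\eta.\qquad∎$$

### A.7 Proof of Theorem 7 (Decoupling with Arbitrary Noise)

Let $F$ be the distribution function of $M^\pi$. Put $t_0=1$ and $t_j=\min\{v:F(v)\ge2^{-j}\}$ for $j\ge1$. Then $\mathbb P(M^\pi<t_j)\le2^{-j}\le F(t_j)$. Fix $\eta\in(0,0.1]$ and let $\rho=\frac12+\eta$.

*Construction.* Ignore the budget for now. We build stages $j=0,\dots,L-1$, each of two rounds, and events $E_0\supset\dots\supset E_L$ with $\mathbb P(E_j)=\rho^j$, starting from the sure event. Each $E_j$ is an intersection of one event per category, determined by that category's scores before stage $j$ and by private coins.

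Given $E_j$, the parameters are thus still independent. Write $\mathbb P_j$ for probabilities under this product prior. Its density with respect to the original prior is at most $\rho^{-j}\le2^j$.

For the first round of stage $j$, apply Lemma 6 under $\mathbb P_j$ with the score $(\min(s,t_j)-t_{j+1})^+$. For $v\ge t_{j+1}$, both $\mathbb P_j(M^\pi\le v)$ and $\frac12$ are at most $2^jF(v)$. So the best original score $M_j'$ of this round satisfies
$$
\int_{t_{j+1}}^{t_j}\mathbb P_j(M_j'\le v)\,dv\le2^j\int_{t_{j+1}}^{t_j}F(v)\,dv+\eta. \tag{7}
$$

For the second round, apply Lemma 6 under $\mathbb P_j$ with the score $\mathbf 1\{s\ge t_{j+1}\}$. Since $\mathbb P_j(M^\pi<t_{j+1})\le\frac12$, this round falls short of $t_{j+1}$ with $\mathbb P_j$-probability at most $\rho$. If $t_{j+1}=0$, use the empty round, whose best score is $0$.

Give each category an independent coin with bias $p$. Let $E_{j+1}$ be the part of $E_j$ on which no category both shows heads and has best score at least $t_{j+1}$ in the second round. As $p$ goes from 0 to 1, $\mathbb P(E_{j+1}\mid E_j)$ moves continuously from 1 to at most $\rho$. Choose $p$ so that it equals $\rho$.

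The policy $\sigma$ executes these $2L$ rounds in order, and halts early if it reaches $8TL\min(C,L+3)$ evaluations. The events $E_j$ are used only to design the rounds, so $\sigma$ is decoupled.

*Budget.* Let $8TY_j$ be the untruncated length of stage $j$. Given $E_j$, the variable $Y_j$ is a sum of $C$ independent variables in $[0,1]$, and its mean is at most $1+\eta/4$. Since $2^y\le1+y$ on $[0,1]$,
$$\mathbb E[2^{Y_j}\mid E_j]\le e^{1+\eta/4}<3.$$
Let $D$ be the event that $E_j$ holds and $Y_j>L+3$ for some $j<L$. Markov's inequality gives
$$\mathbb P(D)\le3\cdot2^{-L-3}\sum_{j\ge0}\rho^j\le2^{-L}.$$
The events $E_j$ are nested and $Y_j\le C$. So outside $D$, every stage $j$ for which $E_j$ holds is completed within the budget.

*Value.* Let $t_{j+1}\le v<t_j$, and suppose $D$ does not occur. If $E_j$ fails, take the last $i<j$ for which $E_i$ holds. Stage $i$ is completed and reaches $t_{i+1}\ge t_j>v$. If $E_j$ holds, stage $j$ is completed. Hence
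$$
\mathbb P(M^\sigma\le v)\le\rho^j\,\mathbb P_j(M'_j\le v)+2^{-L}.
$$
In the same way, $\mathbb P(M^\sigma\le v)\le\rho^L+2^{-L}$ for $v<t_L$. Integrating and using (7),
$$
1-\mathbb EM^\sigma\le(2\rho)^L(1-\mathbb EM^\pi)+L\eta+\rho^L+2^{-L}.
$$
Letting $\eta\to0$ gives $\sup_\sigma\mathbb EM^\sigma\ge\mathbb EM^\pi-2^{1-L}$, over round-robin policies within the budget.

*From means to distributions.* Apply this bound to the scores $\sum_i\mu_i\mathbf 1\{s\ge v_i\}$, with the thresholds of Fact B. Mixing by a shared seed preserves both the budget and the schedule. By Fact A, one policy has
$$\mathbb P(M^\sigma\ge v_i)\ge\mathbb P(M^\pi\ge v_i)-2^{1-L}-\delta\qquad\text{for all }i.$$
Choose $\delta$ and $q$ with $\delta+1/q\le2^{-L}$. By Fact B, the error is at most $3\cdot2^{-L}\le\epsilon$. ∎

### A.8 Proof of Theorem 8 (Necessary Overhead)

**Part (a).** For an increasing sequence of bids in $\{1,\dots,n\}$ ending with $n$, let $\mathrm{cost}(i)$ be the sum of the bids up to and including the first bid that is at least $i$. Chrobak et al. (2008) prove the following. For each $\beta<e$ there is an $n$ such that every random bid sequence has $\mathbb E\,\mathrm{cost}(i)\ge\beta i$ for some $i$. By the finite minimax theorem, there is then a random target $i$ with $\mathbb E\,\mathrm{cost}(i)\ge\beta\,\mathbb Ei$ for every fixed sequence.

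Category 2 is a single point with score $1-i/n$. Category 1 consists of the circle $\mathbb R/\mathbb Z$ and $n$ blocks of extra points, where block $j$ has $jm$ points.

With probability $\delta$, category 1 has a prize at a uniform point $\xi$ of the circle. Its score is $1-(\ell-1)/n$, with $\ell$ uniform on $\{1,\dots,n\}$. All other scores in category 1 are zero, and all scores are observed.

Each block point also reveals a fixed label in $\mathbb R/\mathbb Z$. The labels are independent and uniform, except that when there is a prize, the labels of each block $j\ge\ell$ are conditioned to sum to $\xi$.

The joint policy evaluates category 2, then block $i$, then the sum of that block's labels. It always finds the global maximum, and $\mathbb EN^\pi=2+m\,\mathbb Ei$.

Let $\sigma$ be decoupled and $\epsilon$-match $\pi$. Let $A$ be the event that $\sigma$ stops without completing any block $j\ge i$, and let $\mathbb P_0$ be the law given no prize. Given a prize with $\ell=i$, the observations have the same law as under $\mathbb P_0$ until such a block is completed. Almost surely $\xi$ is not hit before then. The expected loss is therefore at least $\mathbb P_0(A)\delta/n^2$, so $\mathbb P_0(A)\le\epsilon n^2/\delta$.

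Under $\mathbb P_0$, the order in which optimizer 1 would complete blocks is independent of $i$. Its successive records, followed by $n$ if necessary, form a bid sequence. Outside $A$ we have $N^\sigma\ge m\,\mathrm{cost}(i)$, and always $\mathrm{cost}(i)\le n^2$. Thus
$$\mathbb EN^\sigma\ge(1-\delta)\,m\,\big(\beta\,\mathbb Ei-\epsilon n^4/\delta\big).$$
Taking $\delta$ small, $m$ large and then $\epsilon$ small forces $\mathbb EN^\sigma/\mathbb EN^\pi$ above any given number less than $\beta$.

**Part (b).** Let $m=T-1$. Category 1 has $n$ groups of $m$ points, and at most one point has a nonzero value. With probability $2^{-j}$, that point is uniform in group $j$ and has value $j/n$. Category 2 is one point. Its value $Z$ equals $(i-1)/n$ with probability $2^{i-n-1}$ for $i=1,\dots,n$, and equals 1 otherwise.

Call $\mathbb EM-\mathbb EZ$ the *gain*. Put $g=2^{-n-1}/n$ and $a_{ij}=(j-i+1)^+2^{i-j}$. All row and column sums of $(a_{ij})$ are at most 4.

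The joint policy evaluates category 2 and then group $i$. Its gain is $ng$.

Given the seeds, a separate optimizer for category 1 follows a fixed sequence of points until it finds a nonzero value. Each point of group $j$ in this sequence adds at most
$$
\frac{2^{-j}}m\sum_{i\le j}2^{i-n-1}\,\frac{j-i+1}n=\frac gm\sum_ia_{ij}\le\frac{4g}m
$$
to the gain. With at most $nm/8$ evaluations, the gain is at most $ng/2$. The loss is at least $ng/2=2^{-n-2}$.

**Part (c).** Let $m=T-2$. Use the same category 1, but let its observations carry no information. Category 2 has a uniform type $i\in\{1,\dots,n\}$ and two points. The first has score 0 and reveals $i$. The second reveals nothing. Given $i$, its score $Z$ is $(i-1)/n$ with probability $2^{i-n-1}$ and 1 otherwise.

The joint policy evaluates both points and group $i$. Its gain is $g$.

Fix all seeds of a decoupled policy. The distinct points of optimizer 1 come in a fixed order, from groups $j_1,j_2,\dots$. The number evaluated is a function $N_i$ of the type. The gain is at most
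$$\frac g{nm}\sum_i\sum_{k\le N_i}a_{ij_k}.$$
By the column sums, the types with $N_i\le nm/16$ contribute at most $g/4$ in total. By the row sums, each other type contributes at most $4g/n$.

If $\mathbb EN^\sigma\le nm/256$, Markov's inequality bounds the expected number of these other types by $n/16$. So the gain is at most $g/2$, and the loss is at least $g/2=2^{-n-2}/n$. ∎

### A.9 Proof of Theorem 9 (Cumulative Regret)

Let $\Delta=T^{-1/2}$, $h=T^{-1/8}\le\frac12$ and $p=h^2$. Let $\xi$ be a uniform sign. Category 1 has two points, with $f_1(a)=\xi\Delta$ and $f_1(b)=-1+\xi h$. Category 2 has one point, with $f_2=0$ with probability $p$ and $f_2=-1$ otherwise.

*Joint policy.* Evaluate category 2 a total of $\lceil8\log T\rceil$ times. If the sample mean is below $-\frac12$, play $a$ from then on. Otherwise estimate $\xi$ from $\lceil2h^{-2}\log T\rceil$ evaluations of $b$. Then play $a$ if the estimate is positive, and category 2 if not.

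Each test errs with probability at most $1/T$. The regret is $O\big(\log T+(p+1/T)h^{-2}\log T\big)=O(\log T)$.

*Decoupled policies.* Let $H$ count the evaluations of $b$ among the first $T/2$ that optimizer 1 would make. The pair $(H,\xi)$ is independent of $f_2$.

If $f_2=-1$, every action other than $a$ costs at least $\frac12$. One of the categories receives at least $T/2$ evaluations, so the regret is at least $H/2$ in either case. The Bayesian regret is thus at least $(1-p)\mathbb EH/2$, which suffices if $\mathbb EH\ge T^{1/4}$.

Suppose instead that $\mathbb EH<T^{1/4}$, and condition on $f_2=0$. Let $\mathbb P_\pm$ be the laws of the first $T/2$ steps given $\xi=\pm1$. The divergence decomposition (Lattimore and Szepesvári 2020, Lemma 15.1) gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\Delta^2T+2h^2\,\mathbb E[H\mid\xi=1]\le5.$$
The Bretagnolle–Huber inequality (ibid., Theorem 14.2) states that $\mathbb P_+(A^c)+\mathbb P_-(A)\ge\frac12e^{-\mathrm{KL}}$ for every event $A$. Apply it to the event that $a$ is played at step $t$, for each $t\le T/2$. Each of the two errors costs at least $\Delta$. The Bayesian regret is therefore at least
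$$p\cdot\frac12\cdot\frac T2\cdot\Delta\cdot\frac{e^{-5}}2=\frac{e^{-5}}8\,T^{1/4}.\qquad∎$$
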